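# Steering Without Mixing: A Short Proof of the Helper-AI Advantage Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Dimitrakakis, Parkes, Radanovic and Tylkin on how much a leader gains from knowing a follower's incorrect model of the world. Its proof mixes two policies and estimates how far the mixture can move before the follower reacts. We show that no mixture is needed. One elementary estimate implies that either the leader can switch outright and collect the whole potential advantage, or the promised gain is at most zero. This gives the published bound, with its exact constants, whenever that bound does not exceed the potential advantage. In the remaining range, a two-state example shows that the printed statement is false, and our proof gives the potential advantage itself, which cannot be improved in general.

## 1 Introduction

An early warning about automation concerned the goals that we give to machines [Wiener, 1960]:

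> *…we had better be quite sure that the purpose put into the machine is the purpose which we really desire…*

A shared goal is not the end of the difficulty. A driver and an autopilot may want the same outcome and still work against each other, because the driver misjudges the road. Dimitrakakis et al. [2017] model such situations as *multi-view decision processes*. Their main theorem (their Theorem 1) gives a lower bound on what the AI gains by planning for the human's mistaken model.

Two policies of the AI enter the theorem. The *naive* policy would be optimal if the human had the correct model. The *adapted* policy is the best reply to what the human actually does against the naive one. Switching from the first to the second might change the human's behavior, so the original proof interpolates between them. It introduces a critical mixing weight, relates the mixture to both endpoints, and solves for a weight that is safe.

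Our proof compares only the endpoints. If the human's preference for her current policy is strong, it survives the complete switch. If it is weak, the bound is non-positive, so the naive policy already meets it. The entire argument consists of Lemma 1 and the two displayed inequalities in the proof of Theorem 1. It uses no outside result.

### 1.1 Related work

The closest work is Dimitrakakis et al. [2017], whose proof runs through their Lemmas 5 and 3 and then the mixture argument. We know of no other proof. We keep two of their ideas: subtracting a reference action to bring in influence, and comparing a change in payoffs with the follower's optimality gap. Later papers on this kind of collaboration address different questions, such as a partner who adapts [Radanovic et al., 2019] or an unknown reward [Kleine Büning et al., 2022].

Our Lemma 1 is a form of the *simulation lemma* [Kearns and Singh, 2002]. Its factor $1/2$ is known. Lobel and Parr [2024, Eq. 4] state the simulation lemma with this factor and then sharpen it using overlaps of distributions. Coupling two processes until they first disagree is also standard [Schulman et al., 2015, App. A; Johndrow and Mattingly, 2017]. Our contribution is the observation that this factor makes the mixture unnecessary, together with a correction to the range of the theorem.

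**Paper organization.** Section 2 gives the setting and proves the theorem. Section 3 shows that the printed bound must be capped, and Section 4 concludes. Appendix A proves Lemma 1, verifies the counterexample, and discusses other policy classes.

## 2 The Setting and Basic Properties

There are two agents, the leader $\mathscr P_1$ and the follower $\mathscr P_2$.

**Definition 1** (Multi-view decision process). *An MVDP has a finite state space $\mathcal S$, finite action sets $\mathcal A_1,\mathcal A_2$, a common reward $\rho:\mathcal S\to[0,1]$, a discount factor $\gamma\in[0,1)$ and a horizon $T\le\infty$. The agents observe the state and act simultaneously. Agent $i$ believes that the first state has law $\sigma_i$, and that actions $(a,b)$ in state $s$ produce a next state with law $\mu_i(\cdot\mid s,a,b)$. Its payoff is*

$$u_i(\pi_1,\pi_2)\triangleq\mathbb E^{\pi_1,\pi_2}_{\sigma_i,\mu_i}\sum_{t=1}^{T}\gamma^{t-1}\rho(s_t).$$

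Throughout, we write

$$C\triangleq\sum_{n\ge1}n\gamma^n=\frac{\gamma}{(1-\gamma)^2}.$$

### 2.1 Stackelberg setting

The leader commits to $\pi_1$. The follower answers with a policy $\pi_2^{\mathrm B}(\pi_1)$ maximizing $u_2(\pi_1,\cdot)$, with ties broken against the leader. The leader then receives $u_1^{\mathrm{St}}(\pi_1)\triangleq u_1(\pi_1,\pi_2^{\mathrm B}(\pi_1))$.

As in the original proof, policies are stationary and the follower chooses among deterministic ones. Appendix A shows that allowing a randomized follower, or time-dependent policies over a finite horizon, changes nothing.

**Definition 2** (Influence and policy distance [Dimitrakakis et al., 2017]). *The leader's influence at $s$ under $\mu_i$, and the resulting distance between its policies, are*

$$\mathcal I_{1,i}(s)\triangleq\max_{a,a',b}\|\mu_i(\cdot\mid s,a,b)-\mu_i(\cdot\mid s,a',b)\|_1,$$

$$\|\pi_1-\pi_1'\|_{\mu_i}\triangleq\max_s\|\pi_1(\cdot\mid s)-\pi_1'(\cdot\mid s)\|_1\,\mathcal I_{1,i}(s).$$

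We need only the following estimate, which is proved from scratch in Appendix A.

**Lemma 1.** *For $i\in\{1,2\}$ and all policies $\pi_1,\pi_1',\pi_2$, possibly randomized,*

$$|u_i(\pi_1,\pi_2)-u_i(\pi_1',\pi_2)|\le\frac C2\,\|\pi_1-\pi_1'\|_{\mu_i}.\tag{2.1}$$

### 2.2 Optimality

Let $\bar\pi_1$ be the naive policy, that is, the leader's part of a pair maximizing $u_1$. Let $\hat\pi_2\triangleq\pi_2^{\mathrm B}(\bar\pi_1)$ be the follower's response, and let the adapted policy $\hat\pi_1$ maximize $u_1(\cdot,\hat\pi_2)$. The *advantage* of a policy $\pi_1$ is $u_1^{\mathrm{St}}(\pi_1)-u_1^{\mathrm{St}}(\bar\pi_1)$. Define the *potential advantage*, the follower's *gap*, and two distances by

$$\begin{aligned}
\Delta&\triangleq u_1(\hat\pi_1,\hat\pi_2)-u_1(\bar\pi_1,\hat\pi_2),\\
\delta&\triangleq u_2(\bar\pi_1,\hat\pi_2)-\max_{\pi_2\ne\hat\pi_2}u_2(\bar\pi_1,\pi_2),\\
d_i&\triangleq\|\bar\pi_1-\hat\pi_1\|_{\mu_i},
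\end{aligned}$$

where the maximum is over deterministic policies. The published theorem asserts that if $\Delta>0$, the leader can obtain an advantage of at least

$$L\triangleq\Delta-Cd_1+\frac{\delta}{2}\,\frac{d_1}{d_2}.\tag{2.2}$$

Every statement involving $L$ presupposes $d_2>0$.

The original proof uses the mixing weight $1-\delta/(2Cd_2)$, which is a probability only if $\delta\le2Cd_2$. Under this tacit condition, $L\le\Delta$. Section 3 shows that the assertion fails without it, so the correct general bound is $\min\{L,\Delta\}$. We prove this in a stronger form.

**Theorem 1** (Advantage over the naive policy). *Assume $\Delta>0$.*

*(a) If $\delta>Cd_2$, then $\hat\pi_2$ is the unique best response to $\hat\pi_1$, so $\hat\pi_1$ has advantage $\Delta$.*

*(b) If $\delta\le Cd_2$, then $L\le0$, so $\bar\pi_1$ has advantage $0\ge L$.*

*Hence one of these two policies has advantage at least $\min\{L,\Delta\}$, which equals $L$ whenever $\delta\le2Cd_2$.*

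*Proof.* (a) By Lemma 1, replacing $\bar\pi_1$ with $\hat\pi_1$ moves each of the follower's payoffs by at most $Cd_2/2$. So for every deterministic $\pi_2\neq\hat\pi_2$,

$$u_2(\hat\pi_1,\hat\pi_2)-u_2(\hat\pi_1,\pi_2)\ge\delta-Cd_2>0.$$

(b) By Lemma 1, $\Delta\le Cd_1/2$. Together with $\delta/d_2\le C$, this gives

$$L\le\tfrac12Cd_1-Cd_1+\tfrac12Cd_1=0.\qquad\square$$

The factor $1/2$ in (2.1) is exactly what makes the two cases meet. With a constant $\kappa C$ in place of $C/2$, case (a) would require $\delta>2\kappa Cd_2$, and the other case would give $L\le(2\kappa-1)Cd_1$. Lemma 3 of the original paper has $\kappa=1$, which is why the dichotomy is not visible there.

The original paper seeks its policy in the family $\pi_1^\alpha\triangleq\alpha\bar\pi_1+(1-\alpha)\hat\pi_1$, mixed state by state, subject to the follower keeping $\hat\pi_2$. Theorem 1 meets both requirements with $\alpha\in\{0,1\}$. For completeness, we also recover the guarantee for the particular weight used there. This calculation is the original authors', and Theorem 1 does not depend on it.

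**Corollary 1.** *If $0<\delta\le2Cd_2$ and $\alpha=1-\delta/(2Cd_2)$, then $\pi_1^\alpha$ has advantage at least $L$.*

*Proof.* Since $\|\pi_1^\alpha-\bar\pi_1\|_{\mu_2}=(1-\alpha)d_2$, Lemma 1 shows that the follower's payoffs move by at most $\delta/4$, so it keeps $\hat\pi_2$. Since $\|\pi_1^\alpha-\hat\pi_1\|_{\mu_1}=\alpha d_1$, the advantage is at least $\Delta-\alpha Cd_1/2\ge\Delta-\alpha Cd_1=L$. $\square$

## 3 The Range of the Bound

When the follower believes that the leader has little influence, $d_2$ is small and (2.2) can be arbitrarily large, although payoffs are bounded. The next result shows that the printed bound fails as soon as $\delta$ passes $2Cd_2$.

**Theorem 2.** *For every $r>1$ there is an MVDP with two states, two actions per agent and $\gamma=1/2$, in which*

$$\delta=r\cdot2Cd_2,\qquad\Delta=\tfrac12,\qquad L=4r-\tfrac72>\Delta,$$

*and no leader policy, even a history-dependent one, has advantage greater than $\Delta$.*

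The construction is in Appendix A. For $r=2$, the printed bound promises a gain of $9/2$ in a game whose payoffs all lie in $[0,2]$. Theorem 1 therefore establishes the published bound for every value of the ratio $\delta/(Cd_2)$ at which it is true in general. For every other value it guarantees $\Delta$, and this is best possible.

## 4 Conclusion

The advantage theorem follows from one payoff estimate, applied once in each agent's model. The proof also explains what the bound measures: whenever it is positive, the leader can simply play the adapted policy and gain all of $\Delta$.

Randomized commitments may still help when the follower's gap is small, and the experiments of Dimitrakakis et al. [2017] show a benefit from them. The bound (2.2), however, never certifies a gain beyond that of the two unmixed policies. Finding a bound that does is a natural next step.

## A Collected Proofs

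*Proof of Lemma 1.* Put $d=\|\pi_1-\pi_1'\|_{\mu_i}$. Given a state $s$ and a follower action $b$, let $p$ and $p'$ be the laws of the next state under $\pi_1$ and $\pi_1'$. The numbers $\pi_1(a\mid s)-\pi_1'(a\mid s)$ sum to zero, so for any fixed action $a_0$,

$$\|p-p'\|_1=\Big\|\sum_a\big[\pi_1(a\mid s)-\pi_1'(a\mid s)\big]\big[\mu_i(\cdot\mid s,a,b)-\mu_i(\cdot\mid s,a_0,b)\big]\Big\|_1\le d.$$

The common part $\min(p,p')$ has mass $1-\frac12\|p-p'\|_1$. We can therefore draw from $p$ and $p'$ jointly so that the draws differ with probability at most $d/2$.

Start the two processes in the same state, drawn from $\sigma_i$. Until their states first differ, give them the same follower action and draw their next states in this way. Afterwards, run them independently. By the union bound, they separate within $n$ transitions with probability at most $nd/2$. Rewards lie in $[0,1]$, so the payoffs differ by at most $\sum_{n\ge1}\gamma^n\,nd/2=Cd/2$. $\square$

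*Proof of Theorem 2.* Take $\mathcal S=\{0,1\}$, $\rho(s)=s$, uniform starting laws, $T=\infty$ and $\gamma=1/2$, so that $C=2$. Let $\mathcal A_1=\{x,y\}$, $\mathcal A_2=\{v,w\}$ and $\varepsilon=1/(80r)$. Under $\mu_i$, the next state is $1$ with the following probability $p_i(a,b)$, whatever the current state.

| | $(x,v)$ | $(y,v)$ | $(x,w)$ | $(y,w)$ |
|---|---|---|---|---|
| $p_1$ | $1$ | $1/2$ | $0$ | $1/2$ |
| $p_2$ | $0$ | $0$ | $1/2$ | $1/2+\varepsilon$ |

Then $u_i=\frac12+\sum_{t\ge1}2^{-t}\,\mathbb E\,p_i(a_t,b_t)$. We identify each action with the policy that always plays it. The jointly optimal pair is $(x,v)$, so $\bar\pi_1=x$.

Against any leader policy, $w$ gives $u_2\ge1$. Each of the other three deterministic stationary policies plays $v$ at the first step with probability at least $1/2$, and so gives

$$u_2\le\tfrac12+\tfrac34\big(\tfrac12+\varepsilon\big)<1.$$

The follower therefore always responds with $w$. Now $u_1(x,w)=1/2$, while $u_1(\pi_1,w)\le1$ for every $\pi_1$, with equality at $y$. Thus $\hat\pi_1=y$ and $\Delta=1/2$, and no policy has a larger advantage.

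To compute $\delta$, let the leader play $x$ and put $z_t=\Pr_{\mu_2}(s_t=1)$.

- Always playing $w$ gives $u_2=1$, and never playing it gives $u_2=1/2$.
- Playing $w$ only in state $1$ gives $z_{t+1}=z_t/2$. Hence $u_2=\frac12+\frac14u_2$, so $u_2=2/3$.
- Playing $w$ only in state $0$ gives $z_{t+1}=(1-z_t)/2$. Hence $u_2=\frac12+\frac14(2-u_2)$, so $u_2=4/5$.

Thus $\delta=1/5$. Finally, $\mathcal I_{1,1}\equiv1$ and $\mathcal I_{1,2}\equiv2\varepsilon$, so $d_1=2$ and $d_2=4\varepsilon$. It follows that $2Cd_2=16\varepsilon=\delta/r$ and

$$L=\frac12-4+\frac1{20\varepsilon}=4r-\frac72.\qquad\square$$

**Randomized followers.** Let $T=\infty$ and allow the follower all stationary policies. We check that Theorem 1 is unaffected. Note that $\Delta>0$ forces $\gamma>0$.

A stationary leader policy presents the follower with a finite discounted MDP. If $V^*$ and $Q^*$ are its optimal value functions, telescoping gives

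$$\mathbb E_{\sigma_2}V^*(s_1)-u_2(\pi_1,\pi_2)=\mathbb E\sum_{t\ge1}\gamma^{t-1}\big[V^*(s_t)-Q^*(s_t,b_t)\big],$$

and every term on the right is non-negative. So $\pi_2$ is optimal exactly when it uses only $Q^*$-maximizing actions at the states it reaches. Any deterministic selection from the supports of such a policy reaches no new states, and is therefore also optimal.

Consequently, a best response that is unique among deterministic policies is unique among all stationary ones, which preserves case (a). If $\hat\pi_2$ is itself randomized, then $\delta=0$. This falls under case (b), whose proof holds for any $\hat\pi_2$.

**Time-dependent policies.** For $T<\infty$, policies may also depend on $t$. Take the maximum in the policy distance over pairs $(t,s)$, and compute $\delta$ over deterministic time-dependent policies. The proofs of Lemma 1 and Theorem 1 then apply word for word. The argument for randomized followers applies with $(t,s)$ as the state.
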